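\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{times,amsmath,amssymb,amsthm}
\usepackage[round]{natbib}

\newtheorem{theorem}{Theorem}
\newtheorem{prop}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{assumption}{Assumption}
\newtheorem{problem}{Problem}
\theoremstyle{remark}
\newtheorem{remark}{Remark}
\newcommand{\tr}{^{\mathsf{T}}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\bM}{\mathbf{M}}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\Regret}{Regret}

\title{Online LQR Control without Bounds on the Cost Matrices:\\ Zero Dynamics Determine the Required Preview}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Regret guarantees for online linear quadratic regulator (LQR) control with preview rely on uniform upper and lower bounds on the cost matrices, and they deteriorate as these bounds move apart. We ask when the bounds can be deleted. For stage costs built from finitely many penalties with arbitrary positive time-varying weights, the answer is an index $L$: the time in which the zero dynamics of every switching pattern of the penalties die out. If the preview length $W$ is less than $L$, no policy keeps its regret within a constant multiple of the optimal cost. If $W\ge L$, a prediction and tracking policy does so uniformly in the weights and disturbances. Its multiple decays exponentially in $W$ and is the smallest possible. Without disturbances, the threshold drops by at most the controllability index. Finiteness of $L$ is decidable, and even a stable transmission zero can make $L$ infinite. Finally, for stage costs of bounded condition number and invertible $A$, the fixed-gain policy of Chen, Molloy, Summers and Shames has a guarantee independent of the bounds exactly when $(A+BK)^W=0$.
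\end{abstract}

\section{Introduction}
The weights in an optimal control problem can range over many orders of magnitude. This happens with discounting, with price spikes, and with large penalties that stand in for temporary constraints. We study how much preview is needed to cope with such weights. Let
\begin{equation}\label{eq:sys}
x_{t+1}=Ax_t+Bu_t+w_t,\qquad x_0=\bar x_0,
\end{equation}
with $x_t,w_t\in\R^n$ and $u_t\in\R^m$. The pair $(A,B)$ is controllable, and its controllability index $\nu$ is the least $k$ for which $[B,AB,\dots,A^{k-1}B]$ has rank $n$. Write $z_t=(x_t,u_t)$ and $M_t=\diag(Q_t,R_t)\succ0$. With the convention $u_{T-1}=0$, the cost over a known horizon $T$ is
\begin{equation}\label{eq:cost}
J_T:=\sum_{t=0}^{T-1}z_t\tr M_tz_t .
\end{equation}
For a preview length $0\le W\le T-2$, a policy selects $u_t$ from $x_t$ and
\begin{equation}\label{eq:info}
\mathcal H_t:=\big\{\bar x_0,\ \{M_i\}_{i\le t+W},\ \{w_i\}_{i\le t+W-1}\big\}.
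\end{equation}
When $w\equiv0$, this is the setting of \citet{chen}. Let $z^*$ minimize \eqref{eq:cost} with all costs and disturbances known, and let $J_T^*$ be its cost. The dynamic regret is
\[
\Regret_T:=J_T-J_T^* .
\]
Scaling every $M_t$ by the same number scales the regret. A guarantee that involves no bounds on the costs must therefore be relative, and we compare the regret with $J_T^*$.

\subsection{Related Works}
The usual hypothesis in this area is that, for all $t$,
\begin{equation}\label{eq:bounds}
0\prec Q_{min}\preceq Q_t\preceq Q_{max},\qquad 0\prec R_{min}\preceq R_t\preceq R_{max}.
\end{equation}
Under \eqref{eq:bounds}, \citet{zhang} prove that model predictive control has regret exponentially small in $W$, using a terminal cost computed from $Q_{max}$ and $R_{max}$. \citet{li} obtain exponential decay for gradient-based policies, and \citet{lin} obtain a competitive ratio of $1+O(\lambda^W)$ for sufficiently large $W$. These two papers cover nonquadratic costs, but their rates depend on uniform convexity and smoothness constants. The sensitivity estimates of \citet{shin} also assume uniform bounds.

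Optimal competitive ratios are known in two neighboring settings. \citet{goelhassibi} treat cost matrices that are all known in advance. \citet{robd} treat fully actuated problems with a fixed movement cost and one step of lookahead, where a lower bound on the state cost suffices.

The closest work is \citet{chen}. Their policy predicts the optimal trajectory from the \emph{initial} state and tracks it with a fixed stabilizing gain $K$, so it never uses \eqref{eq:bounds}. Their regret bound, however, depends on the extrema of the realized cost sequence. Even for $M_t=s_tI$, it deteriorates as $\max_ts_t/\min_ts_t$ grows. They suggest time-varying tracking gains as future work. To our knowledge, it has not been asked for which plants and previews the bounds can be removed from the guarantee itself.

Our proofs are self-contained, but several ideas have precedents. We compare online and offline work functions, as for metrical task systems \citep{bls}. The minimax step is related to the completion argument of \citet{parrott} and to the use of the cost-to-come in $H_\infty$ control \citep{basar}. Estimates uniform over all weights go back to \citet{stewart} and \citet{todd}, and sorting weights into layers to \citet{vy}. Lemma~\ref{lem:compose} is a form of the Birkhoff-type contraction of Riccati maps \citep{lw}. Proposition~\ref{prop:periodic} parallels decidability results for the observability of switched systems \citep{be,jkh}. Tracking a changing reference is also the basis of \citet{xu}, which studies additive policy regret for Lipschitz costs.

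\subsection{Contributions}
We establish the following.
\begin{itemize}
\item The exact preview length at which regret can be made independent of the bounds \eqref{eq:bounds}, for costs built from finitely many penalties. It is determined by their switched zero dynamics.
\item A time-varying tracking gain, computed from the revealed costs alone, that is minimax optimal for every class of costs closed under scaling.
\item A finite test for whether any preview is sufficient.
\item A necessary and sufficient condition on the fixed gain of \citet{chen}, for well-conditioned stage costs and invertible $A$.
\end{itemize}

\paragraph{Outline.} Section~\ref{sec:problem} poses the question and Section~\ref{sec:approach} answers it. Section~\ref{sec:examples} solves four examples, and Section~\ref{sec:concl} lists what remains open. Proofs are in the appendices.

\section{Problem Formulation}\label{sec:problem}
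A \emph{cost class} is a nonempty set $\cC$ of positive definite matrices $\diag(Q,R)$ that is closed under multiplication by positive scalars. Requiring $M_t\in\cC$ imposes no relation between the sizes of different stages.

The \emph{competitive ratio} of a policy on $\cC$ is the least $c$ such that
\[
\Regret_T\le(c-1)J_T^*
\]
for all $T\ge W+2$, all $\bar x_0$, all disturbances and all $M_0,\dots,M_{T-1}\in\cC$. The policy is \emph{bound-free} if $c<\infty$. Our lower bounds also cover the expected cost of randomized policies that know $\cC$.

\begin{problem}[Bound-free online LQR]\label{problem}
Given $(A,B)$ and $\cC$, determine the preview lengths for which a bound-free policy exists, and find the smallest competitive ratio.
\end{problem}

We give a variational answer for every cost class, and an algebraic answer for the following ones.

\begin{assumption}\label{ass}
There are matrices $M^j=\diag(Q^j,R^j)\succeq0$, $1\le j\le p$, with positive definite sum, and a number $\kappa\ge1$, such that $\cC$ consists of all $M=\diag(Q,R)$ satisfying
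\[
\sum_{j=1}^ps_jM^j\preceq M\preceq\kappa\sum_{j=1}^ps_jM^j\qquad\text{for some }s_1,\dots,s_p>0 .
\]
\end{assumption}

We call the $M^j$ \emph{penalties} and the $s_j$ \emph{weights}. The single penalty $I$ gives the class $\cC_\kappa$ of stage costs with condition number at most $\kappa$. A sequence satisfying \eqref{eq:bounds} lies in some $\cC_\kappa$, and remains there when its stages are rescaled arbitrarily. With several penalties, the condition numbers may be unbounded as well.

\section{Approach and Regret Analysis}\label{sec:approach}
A \emph{path} on $[a,b)$ is a sequence $z_a,\dots,z_{b-1}$ obeying $x_{i+1}=Ax_i+Bu_i$. It starts at $x_a$ and ends at $x_b:=Ax_{b-1}+Bu_{b-1}$. For a set $I$ of times, put $\langle z,z'\rangle_I:=\sum_{i\in I}z_i\tr M_iz_i'$ and $\|z\|_I^2:=\langle z,z\rangle_I$. The Euclidean norm is written $|\cdot|$.

A \emph{window} $\bM$ is a list of consecutive stage costs. If its length is at least $\nu$, the least cost of a path from $x$ to $y$ across the window is a positive definite quadratic form
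\[
S(x,y)=x\tr S_{00}x+2x\tr S_{01}y+y\tr S_{11}y .
\]
The \emph{stopping ratio} of the window measures the price of being required to end at the origin:
\begin{equation}\label{eq:chi}
\chi(\bM):=\max_{x\ne0}\frac{S(x,0)}{\min_yS(x,y)}
=\frac1{1-\big\|S_{00}^{-1/2}S_{01}S_{11}^{-1/2}\big\|_2^2}
=\max_{y\ne0}\frac{S(0,y)}{\min_xS(x,y)} .
\end{equation}
Both equalities follow by taking Schur complements. Set
\[
\Gamma_W:=\sup_{\bM\in\cC^W}\chi(\bM)\quad\text{for }W\ge\nu,\qquad \Gamma_W:=\infty\quad\text{for }W<\nu .
\]
We now define a policy for $W\ge\nu$.

\paragraph{Prediction.} At time $t$, minimize the sum of the revealed stage costs, $0\le i\le\min\{t+W,T-1\}$, subject to \eqref{eq:sys}. Denote the solution by $z^t$, with $z_i^t=(x^t_i,u^t_i)$. As in \citet{chen}, the prediction starts from $\bar x_0$. Unlike theirs, it assigns no cost to unrevealed stages.

\paragraph{Prediction Tracking.} Apply
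\begin{equation}\label{eq:policy}
u_t=u_t^t+K_t(x_t-x_t^t).
\end{equation}
For $t\le T-W-2$, let $S$ be the form of the window $(M_{t+1},\dots,M_{t+W})$. Let $y\tr G_ty$ be the least cost of a path on $[0,t+W+1)$ from $0$ to $y$. With $\dagger$ denoting the pseudoinverse, define
\begin{equation}\label{eq:gain}
\begin{aligned}
c_t&:=\max_{0\le i\le t}\chi(M_{i+1},\dots,M_{i+W}),\\
X_t&:=S_{00}+S_{01}(c_tG_t-S_{11})^\dagger S_{01}\tr,\\
K_t&:=-(R_t+B\tr X_tB)^{-1}B\tr X_tA .
\end{aligned}
\end{equation}
For $t\ge T-W-1$ all data are known, and $K_t$ is the ordinary finite-horizon LQR gain. The policy uses no information about $\cC$.

\subsection{Regret Analysis for an Arbitrary Cost Class}
\begin{theorem}\label{thm:exact}
\begin{itemize}
\item[a)] Let $W\ge\nu$. For all positive definite costs and all disturbances, the policy \eqref{eq:policy} satisfies
\[
J_T\le J_T^*\max_{0\le t\le T-W-2}\chi(M_{t+1},\dots,M_{t+W}).
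\]
\item[b)] For every cost class and every $W\ge0$, every policy has competitive ratio at least $\Gamma_W$.
\end{itemize}
Hence the smallest competitive ratio is $\Gamma_W$, and \eqref{eq:policy} attains it whenever it is finite.
\end{theorem}
\begin{proof} See Appendix~\ref{app:exact}. \end{proof}

\begin{remark}
Part a) also handles independent zero-mean disturbances of finite variance that are \emph{not} previewed. Run one disturbance-free copy of the policy from $\bar x_0$. When $w_i$ has been observed, start another copy from $w_i$ at time $i+1$, and add the inputs of all copies. A copy that already sees the end of the horizon acts optimally. For a fixed cost sequence each copy is linear in its initial state, so the cross terms have mean zero. The expected cost is therefore at most $\Gamma_W(\bar x_0\tr P_0\bar x_0+\sum_i\mathbf E\,w_i\tr P_{i+1}w_i)$, where the $P_i$ are the Riccati matrices. The bracket is the optimal expected cost of a causal policy that knows all cost matrices.
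\end{remark}

\subsection{The Required Preview Length}
It remains to decide when $\Gamma_W$, a supremum over unbounded weights, is finite. A very large weight acts as a constraint that its penalty vanish. This suggests the following definitions.

A \emph{pattern} of length $k\ge1$ is a sequence $\sigma=(\sigma_0,\dots,\sigma_{k-1})$ of subsets of $\{1,\dots,p\}$, which may be empty. A path on $[0,k)$ is \emph{silent} for $\sigma$ if $M^jz_i=0$ whenever $j\in\sigma_i$. Silent paths are the zero dynamics of the selected penalties.

Let $D_\sigma$ be the subspace of initial states of silent paths. Let $Z_\sigma\subseteq D_\sigma$ be the subspace of initial states of silent paths that end at $0$. Define the \emph{rank} of $\sigma$ and the \emph{preview index} by
\[
r(\sigma):=\dim D_\sigma-\dim Z_\sigma,\qquad
L:=\inf\{k\ge1:\ r(\sigma)=0\text{ for all }\sigma\text{ of length }k\}.
\]
In words, any state that can be kept silent for $L$ steps can also be brought silently to rest in those steps. The index may be infinite. It depends only on $(A,B)$ and the kernels of the penalties.

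\begin{theorem}[Main Result]\label{thm:main}
Let Assumption~\ref{ass} hold. A bound-free policy exists if and only if $W\ge L$. Moreover:
\begin{itemize}
\item[a)] If $W\ge L$, then for all costs in $\cC$ and all disturbances the policy \eqref{eq:policy} satisfies
\begin{equation}\label{eq:main}
\Regret_T\le\frac{J_T^*}{\sinh^2\!\big(\lfloor W/L\rfloor/\sqrt{\kappa C_0}\big)},
\end{equation}
where $C_0$ depends only on $A$, $B$ and the penalties.
\item[b)] If $w\equiv0$ is known in advance, a bound-free policy exists for $W\ge L-1$, and none exists for $W<L-\nu$.
\end{itemize}
\end{theorem}
\begin{proof} See Appendix~\ref{app:main}. \end{proof}

\begin{remark}
Only two behaviors are possible. If $L<\infty$, the relative regret decays exponentially in $W$, with a rate and a prefactor that do not depend on the weights. If $L=\infty$, it is unbounded for every policy and every $W$, even without disturbances.
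\end{remark}

The second behavior always has a periodic witness. We write $\sigma\tau$ for the concatenation of two patterns.

\begin{prop}\label{prop:periodic}
We have $L=\infty$ if and only if $r(\sigma\sigma)=r(\sigma)>0$ for some pattern $\sigma$. All repetitions of such a $\sigma$ have the same rank. For rational $A$, $B$ and penalties, $L\in\mathbb N\cup\{\infty\}$ is computable.
\end{prop}
\begin{proof} See Appendix~\ref{app:periodic}. \end{proof}

\subsection{Regret Analysis for a Fixed Tracking Gain}
We return to the policy of \citet{chen}, with $w\equiv0$. Its prediction $z^t$ minimizes \eqref{eq:cost} from $\bar x_0$ after every unrevealed $M_i$ is replaced by $M_{t+W}$. Thus $z^t=z^*$ once $t+W\ge T-1$. Its input is
\begin{equation}\label{eq:fixed}
u_t=u_t^t+K(x_t-x_t^t).
\end{equation}
They require only that $A+BK$ be stable. Independence of the cost bounds requires more.

\begin{theorem}\label{thm:fixed}
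Let $w\equiv0$ and use the policy \eqref{eq:fixed}.
\begin{itemize}
\item[a)] If $(A+BK)^W=0$, then $\Regret_T\le C\lambda^WJ_T^*$ for all costs in $\cC_\kappa$, where $C$ and $\lambda<1$ depend only on $(A,B,K,\kappa)$.
\item[b)] Suppose $A$ is invertible and $(A+BK)^W\ne0$. Take $T=n+W+1$, $M_t=I$ for $t<T-1$, and $M_{T-1}=\Lambda I$. There are $\bar x_0\ne0$ and $\delta>0$ such that $\Regret_T\ge\delta\Lambda J_T^*$ for all large $\Lambda$.
\end{itemize}
\end{theorem}
\begin{proof} See Appendix~\ref{app:fixed}. \end{proof}

\begin{remark}
For a single input, $(A+BK)^W=0$ means that $K$ is the deadbeat gain and $W\ge n$. This is consistent with the simulations of \citet{chen}, which use poles of order $10^{-3}$ and show an advantage once $W$ is comparable to the system order.
\end{remark}

\section{Examples}\label{sec:examples}
\subsection{A Scalar System}
Let $x_{t+1}=ax_t+u_t+w_t$ with $a\ne0$, and let the stage costs be $s_t(qx_t^2+ru_t^2)$ with fixed $q,r>0$ and arbitrary $s_t>0$. A single stage has $\chi=1+ra^2/q=\coth^2\theta$, where $\sinh\theta=\sqrt{q/(ra^2)}$. By Lemma~\ref{lem:compose} and its equality case, $\Gamma_W=\coth^2(W\theta)$. For $W\ge1$, the minimax value of $\Regret_T/J_T^*$ is therefore exactly $1/\sinh^2(W\theta)$.

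\subsection{Separate State and Input Weights}\label{sec:separate}
Take the penalties $I$ and $\diag(I,0)$, so that inputs may be arbitrarily cheap relative to states. If some $\sigma_i$ is nonempty, a silent path has $x_i=0$ and can be replaced by zero from time $i$ on. If all $\sigma_i$ are empty, the rank is zero exactly when the length is at least $\nu$ (Lemma~\ref{lem:rank}). Hence $L=\nu$ for every plant. The same argument gives $L=\nu$ for $\cC_\kappa$.

Now take $\diag(I,0)$ and $\diag(0,I)$, so that inputs may also be arbitrarily expensive. Selecting only the second penalty for $k$ steps gives $D_\sigma=\R^n$ and $Z_\sigma=\ker A^k$. Thus $L=\infty$ whenever $A$ is not nilpotent, even if it is stable.

\subsection{A Separately Weighted Output}
Let $m=1$, let $Hx$ be a nonzero scalar output, and take the penalties $I$ and $\diag(H\tr H,0)$. Let $b(\zeta)=\sum_{i<n}b_i\zeta^i=H\operatorname{adj}(\zeta I-A)B$ be the numerator of the transfer function. Then
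\[
L=n\ \text{ if $b$ has no nonzero root},\qquad L=\infty\ \text{ otherwise}.
\]
To see this, use the controller canonical form. A path is then an arbitrary scalar sequence $\eta$, with $x_t=(\eta_t,\dots,\eta_{t+n-1})$ and $Hx_t=\sum_ib_i\eta_{t+i}$.

If $b$ is a monomial, silence only requires certain $\eta_i$ to vanish. Setting $\eta_i=0$ for $i\ge n$ preserves silence, so $L=\nu=n$.

Otherwise let $b(\zeta)=0$ with $\zeta\ne0$, and let $j$ be the least index with $b_j\ne0$. Select the output penalty at every step. The sequence $\eta_t=\operatorname{Re}\zeta^{t-j}$ is silent and has $\eta_j=1$. Solving $Hx_t=0$ backward in time shows that every silent path ending at $0$ has $\eta_j=0$. The rank is therefore positive at every length. In particular, being minimum phase does not help.

\subsection{A Threshold beyond the System Order}
Let $x_t=(\eta_t,\eta_{t+1})$ and $u_t=\eta_{t+2}$ with $\eta_t\in\R^2$, so that $n=4$ and $\nu=2$. Put $v_j=(1,j)$. For $1\le j\le q$, take $M^j=\diag(Q^j,0)$ with $\ker Q^j$ spanned by $(v_j,v_{j+1})$, and take $M^{q+1}=I$. Then $L=q+2$.

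Indeed, under the pattern $(\emptyset,\{1\},\dots,\{q\})$, the value $\eta_1=v_1$ is feasible and forces $\eta_{q+1}=v_{q+1}\ne0$. So $L\ge q+2$.

Conversely, consider a silent path of length $k=q+2$. Suppose $\sigma_t=\emptyset$ for some $1\le t<k$, or $\eta_t=0$ for some $1\le t\le k$. Then setting $\eta_i=0$ for $i>t$ brings the path silently to rest. In the remaining case, $\eta_1,\dots,\eta_k$ would run through $q+2$ consecutive directions among $v_1,\dots,v_{q+1}$, which is impossible. The required preview is thus not bounded by any function of the plant alone.

\section{Conclusions and Future Work}\label{sec:concl}
For costs built from finitely many penalties, uniform bounds can be removed from online LQR exactly when the preview outlasts the switched zero dynamics. Whenever they can be removed, predicting from the initial state and tracking with the gain \eqref{eq:gain} is minimax optimal.

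Three points are not settled here. Without disturbances, we locate the threshold only between $L-\nu$ and $L-1$, and we do not claim that \eqref{eq:policy} is optimal. The constant $C_0$ and the test in Proposition~\ref{prop:periodic} come from enumerations, so efficient estimates for structured penalties would be useful. Finally, Theorem~\ref{thm:fixed}b) does not cover singular $A$.

\appendix
\section{Proof of Theorem~\ref{thm:exact}}\label{app:exact}
We first examine the matrix that is inverted in \eqref{eq:gain}.

\begin{lemma}\label{lem:concave}
If $c_t>1$, then $c_tG_t\succ S_{11}$. If $c_t=1$, then $G_t=S_{11}$ and $S_{01}=0$. In both cases,
\[
x\tr X_tx=\max_\eta\,[S(x,\eta)-c_t\eta\tr G_t\eta].
\]
\end{lemma}
\begin{proof}
Fix $\eta\ne0$ and take the path attaining $\eta\tr G_t\eta$. Let $\xi$ be its state at time $t+1$, and let $b\ge0$ be its cost before that time. By \eqref{eq:chi},
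\[
c_t\eta\tr G_t\eta=c_tb+c_tS(\xi,\eta)\ge c_tb+S(0,\eta).
\]
Thus $c_tG_t\succeq S_{11}$. Equality at $\eta$ forces $b=0$, hence $\xi=0$, hence $c_t=1$.

If $c_t=1$, then $S_{01}=0$ by \eqref{eq:chi}. Also $G_t\preceq S_{11}$, because a path may rest at $0$ until time $t+1$. The formula for $X_t$ follows by completing the square.
\end{proof}

\paragraph{Proof of part a).}
Fix $t\le T-W-2$. Call a solution of \eqref{eq:sys} on the stages $0,\dots,t+W$ a \emph{$t$-trajectory}, and call $Ax_{t+W}+Bu_{t+W}$ its endpoint. Let $\Omega_t(y)$ be the least cost of a $t$-trajectory with endpoint $y$. Let $\Phi_t(u,y)$ be the same minimum when the inputs before time $t$ are those the policy applied and the input at time $t$ is $u$. Both are finite because $W\ge\nu$. We prove by induction that
\begin{equation}\label{eq:inv}
\Phi_t(u_t,y)\le c_t\Omega_t(y)\qquad\text{for all }y .
\end{equation}

\emph{Step 1: the policy plays a saddle point.} Let $O_t$ and $y^t$ be the cost and endpoint of $z^t$. Since $z^t$ is the cheapest $t$-trajectory, every $t$-trajectory $z'$ has cost $O_t+\|z'-z^t\|^2_{[0,t+W]}$. Moreover, $z'-z^t$ ranges over all paths starting at $0$. With $e=x_t-x_t^t$, it follows that
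\begin{align*}
\Omega_t(y^t+\eta)&=O_t+\eta\tr G_t\eta,\\
\Phi_t(u_t^t+v,\,y^t+\eta)&=O_t+\|z-z^t\|^2_{[0,t)}+e\tr Q_te+v\tr R_tv+S(Ae+Bv,\eta).
\end{align*}
The quadratic function $\Phi_t-c_t\Omega_t$ is strictly convex in $v$. By Lemma~\ref{lem:concave}, it is either strictly concave in $\eta$ or independent of $\eta$. It therefore has a saddle point. Its maximum over $\eta$ is a constant plus $v\tr R_tv+(Ae+Bv)\tr X_t(Ae+Bv)$, which is minimized by $v=K_te$. Hence
\begin{equation}\label{eq:saddle}
\max_y\,[\Phi_t(u_t,y)-c_t\Omega_t(y)]=\max_y\min_u\,[\Phi_t(u,y)-c_t\Omega_t(y)].
\end{equation}

\emph{Step 2: the right side of \eqref{eq:saddle} is nonpositive.} For $t=0$, this holds because $\min_u\Phi_0(u,y)=\Omega_0(y)$ and $c_0\ge1$.

For $t\ge1$, take the $t$-trajectory attaining $\Omega_t(y)$. Let $\ell$ be the cost of its last stage. Deleting that stage leaves a $(t-1)$-trajectory with some endpoint $y'$, so $\Omega_t(y)\ge\Omega_{t-1}(y')+\ell$. Replace this initial part by the one attaining $\Phi_{t-1}(u_{t-1},y')$. The state at time $t+W$ is still $y'+w_{t+W-1}$, so the last stage can be kept. The new $t$-trajectory begins with the applied inputs $u_0,\dots,u_{t-1}$. By the induction hypothesis and $c_t\ge c_{t-1}\ge1$,
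\[
\min_u\Phi_t(u,y)\le c_{t-1}\Omega_{t-1}(y')+\ell\le c_t\Omega_t(y).
\]
This proves \eqref{eq:inv}.

\emph{Step 3: the last $W$ inputs.} Put $t=T-W-2$ and $y=Ax^*_{T-2}+Bu^*_{T-2}$ in \eqref{eq:inv}. The inputs applied up to time $t$ then have a continuation of total cost at most
\[
c_t\Omega_t(y)+(x^*_{T-1})\tr Q_{T-1}x^*_{T-1}\le c_tJ_T^* .
\]
All later predictions equal $z^*$. Since $J_T=J_T^*+\|z-z^*\|^2_{[0,T)}$, tracking $z^*$ with the LQR gains is the cheapest continuation. \hfill$\blacksquare$

\paragraph{Proof of part b).}
Fix $\bM\in\cC^W$, $M^\circ=\diag(Q^\circ,R^\circ)\in\cC$ and $y\ne0$. Take $T=n+W+1$ and $\bar x_0=0$. Use the cost $\varepsilon M^\circ$ for $t<n$, the window $\bM$ on $[n,n+W)$, and $\varepsilon^{-1}M^\circ$ at time $T-1$. Consider two instances whose only nonzero disturbance is $w_{T-2}=\pm y$.

Run any policy on both, with the same random seed. By \eqref{eq:info}, its inputs before time $n$ agree. Half the difference of the two runs therefore vanishes on $[0,n)$. It then follows a path from $0$ to some $y'$ across the window, and its final state is $y'+y$. (If $W=0$, then $y'=0$.) By the parallelogram law, the mean $\bar J$ of the two costs is at least the cost of this half-difference.

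If $W\ge\nu$, this gives
\[
\bar J\ge\min_{y'}\big[S(0,y')+\varepsilon^{-1}(y'+y)\tr Q^\circ(y'+y)\big]
=y\tr\big(S_{11}^{-1}+\varepsilon(Q^\circ)^{-1}\big)^{-1}y,
\]
which tends to $S(0,y)$ as $\varepsilon\to0$. An offline controller can reach any fixed state at time $n$ for cost $O(\varepsilon)$, and then cross the window to $\mp y$. So $J_T^*\le\min_xS(x,y)+O(\varepsilon)$ in both instances. Let $\varepsilon\to0$ and take suprema over $y$ and $\bM$. By \eqref{eq:chi}, the competitive ratio is at least $\Gamma_W$.

If $W<\nu$, choose $y$ outside the subspace reachable from $0$ in $W$ steps. Then $\bar J$ is at least a positive multiple of $\varepsilon^{-1}$. An offline controller can still cancel the disturbance, so $J_T^*$ stays bounded. \hfill$\blacksquare$

\section{Proof of Theorem~\ref{thm:main}}\label{app:main}
We need three lemmas. For a subspace $E$, let $\sigma^{-1}E$ be the set of initial states of paths that are silent for $\sigma$ and end in $E$.

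\begin{lemma}\label{lem:rank}
For all patterns $\sigma$ and $\tau$,
\begin{equation}\label{eq:nest}
D_{\sigma\tau}=\sigma^{-1}D_\tau,\qquad Z_{\sigma\tau}=\sigma^{-1}Z_\tau,\qquad
Z_\sigma\subseteq Z_{\sigma\tau}\subseteq D_{\sigma\tau}\subseteq D_\sigma,
\end{equation}
and $r(\sigma\tau)\le\min\{r(\sigma),r(\tau)\}$. The pattern of $k$ empty sets has rank zero if and only if $k\ge\nu$. In particular, $L\ge\nu$.
\end{lemma}
\begin{proof}
The identities follow by splitting a path. The inclusions follow from them, since $Z_\sigma=\sigma^{-1}\{0\}$ and $D_\sigma=\sigma^{-1}\R^n$. They give $r(\sigma\tau)\le r(\sigma)$.

The operation $\sigma^{-1}$ is a preimage under one linear map followed by an image under another. Neither step increases the codimension of one subspace in another, so $r(\sigma\tau)\le r(\tau)$.

Let $\mathcal R_k$ be the range of $[B,\dots,A^{k-1}B]$. The pattern of $k$ empty sets has rank zero exactly when the range of $A^k$ lies in $\mathcal R_k$. This holds for $k\ge\nu$. Conversely, it implies $\mathcal R_{k+1}=\mathcal R_k$, and then $\mathcal R_k=\R^n$ by controllability.
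\end{proof}

The next lemma turns the condition on subspaces into an estimate that holds for all weights.

\begin{lemma}\label{lem:layers}
If $W<L$, then $\Gamma_W=\infty$. If $L<\infty$, then $\Gamma_L\le\kappa C_0$, where $C_0$ depends only on $A$, $B$ and the penalties.
\end{lemma}
\begin{proof}
For the first claim we may assume $\nu\le W<L$. Choose $\sigma$ of length $W$ and $x\in D_\sigma\setminus Z_\sigma$. At stage $i$, give penalty $j$ weight $1$ if $j\in\sigma_i$ and weight $\varepsilon$ otherwise. A silent path shows that $\min_yS(x,y)=O(\varepsilon)$.

On the affine space of paths from $x$ to $0$, the nonnegative quadratic $\sum_i\sum_{j\in\sigma_i}z_i\tr M^jz_i$ attains its minimum. This minimum is positive because $x\notin Z_\sigma$. It bounds $S(x,0)$ from below for all $\varepsilon$, so $\Gamma_W=\infty$.

For the second claim, take a window in $\cC^L$ with weights $s_{i,j}$. Sort its $N=pL$ weights as $s_{(1)}\ge\dots\ge s_{(N)}$, and put $s_{(N+1)}=0$. Let $q_k(z)$ be the sum of $z_i\tr M^jz_i$ over the first $k$ pairs $(i,j)$ in this order. Summation by parts gives
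\begin{equation}\label{eq:abel}
\sum_{i,j}s_{i,j}\,z_i\tr M^jz_i=\sum_{k=1}^N\big(s_{(k)}-s_{(k+1)}\big)\,q_k(z).
\end{equation}
Let $\mathcal P_0$ be the space of paths on $[0,L)$, and let $\mathcal P_k$ be the subspace on which $q_k$ vanishes. Then $\mathcal P_0\supseteq\mathcal P_1\supseteq\dots\supseteq\mathcal P_N$, and each $\mathcal P_k$ is the space of silent paths of a pattern of length $L$.

Choose a basis of $\mathcal P_0$ that contains a basis of every $\mathcal P_k$. For each basis path $z$, let $k$ be the largest index with $z\in\mathcal P_k$. The corresponding pattern has rank zero, so some path $\Theta z\in\mathcal P_k$ starts where $z$ starts and ends at $0$. Extend $\Theta$ linearly. Then $\Theta$ preserves initial states, its values end at $0$, and $\Theta\mathcal P_k\subseteq\mathcal P_k$ for all $k$.

The form $q_k\circ\Theta$ thus vanishes wherever $q_k$ does. In finite dimension this gives $q_k(\Theta z)\le C_0q_k(z)$ for all $k$ and $z$, with some constant $C_0$. The construction depends on the weights only through their order. There are finitely many orders, so one $C_0$ serves for all weights.

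By \eqref{eq:abel} and Assumption~\ref{ass}, $\|\Theta z\|^2_{[0,L)}\le\kappa C_0\|z\|^2_{[0,L)}$. Taking $z$ to be the cheapest path from $x$ gives $S(x,0)\le\kappa C_0\min_yS(x,y)$.
\end{proof}

\begin{lemma}\label{lem:compose}
Let two windows of length at least $\nu$ have stopping ratios $\chi_1=g_1^2$ and $\chi_2=g_2^2$. Their concatenation has
\begin{equation}\label{eq:compose}
\sqrt\chi\le\frac{1+g_1g_2}{g_1+g_2}.
\end{equation}
If $n=1$, equality holds after a suitable rescaling of the second window. For every cost class and $\theta>0$, the bound $\Gamma_k\le\coth^2\theta$ implies $\Gamma_W\le\coth^2(\lfloor W/k\rfloor\theta)$ for all $W\ge k$.
\end{lemma}
\begin{proof}
Let $S_1,S_2$ be the two forms. Fix $x\ne0$, and let $y$ be the state at the junction on the cheapest path from $x$ with a free end. If $y=0$, that path already ends at $0$, and the first quotient in \eqref{eq:chi} equals $1$. Otherwise write
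\[
S_1(x,\alpha y)=a-2\alpha d+\alpha^2b,\qquad f=\min_{y'}S_2(y,y'),\qquad \phi=f/b>0 .
\]
From $a-d^2/b\ge a/\chi_1$ we get $d^2\le(1-1/\chi_1)ab$.

Now minimize over the junction states $\alpha y$, $\alpha\in\R$. The least cost with a free end equals $a-d^2/(b+f)$. The least cost of ending at $0$ is at most $a-d^2/(b+\chi_2f)$. The quotient of the second expression by the first is nondecreasing in $d^2$, so it is at most
\[
1+\frac{(\chi_1-1)(\chi_2-1)\phi}{(1+\chi_1\phi)(1+\chi_2\phi)}
\le1+\frac{(\chi_1-1)(\chi_2-1)}{(g_1+g_2)^2}
=\Big(\frac{1+g_1g_2}{g_1+g_2}\Big)^2 .
\]
For $n=1$ and $\chi_1>1$, we have $y\neq0$, and every step is an equality when $\phi=1/(g_1g_2)$. Rescaling the second window achieves this value. If $\chi_1=1$, both sides of \eqref{eq:compose} equal $1$.

The right side of \eqref{eq:compose} is nondecreasing in $g_1,g_2\ge1$ and is the addition formula for $\coth$. By induction, $\Gamma_{jk}\le\coth^2(j\theta)$. Finally, appending a stage cannot increase $S(x,0)$ or decrease $\min_yS(x,y)$, so $\Gamma_W$ is nonincreasing in $W$.
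\end{proof}

\paragraph{Proof of Theorem~\ref{thm:main}.}
If $W<L$, Lemma~\ref{lem:layers} and Theorem~\ref{thm:exact}b) exclude a bound-free policy. If $W\ge L$, put $\theta=1/\sqrt{\kappa C_0}$. Then $\Gamma_L\le\theta^{-2}\le\coth^2\theta$. Lemma~\ref{lem:compose} and Theorem~\ref{thm:exact}a) give \eqref{eq:main}, since $\coth^2-1=1/\sinh^2$.

For part b), let $w\equiv0$. If $W\ge L-1$, the first $L$ stage costs are known at time $0$. Follow the cheapest path to the origin across them and stay there. This costs $S(\bar x_0,0)\le\Gamma_LJ_T^*$.

Now suppose $k:=W+\nu<L$. Choose $\sigma$ of length $k$ and $\bar x_0\in D_\sigma\setminus Z_\sigma$, and let $T=k+1$. For $i<k$, use the weights
\[
s_{i,j}=\begin{cases}\varepsilon& j\in\sigma_i,\ i<\nu,\\ 1& j\in\sigma_i,\ i\ge\nu,\\ \varepsilon^2& j\notin\sigma_i.\end{cases}
\]
At time $k$, let all weights be $\varepsilon^2$ in instance I and $1$ in instance II. A silent path gives $J^*_{\mathrm I}=O(\varepsilon^2)$. Steering to the origin in $\nu$ steps gives $J^*_{\mathrm{II}}=O(\varepsilon)$.

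The inputs $u_0,\dots,u_{\nu-1}$ are chosen before stage $k$ is revealed. For a common random seed, the two runs therefore agree on the stages $i<\nu$. If $z$ is the run in instance II, then
\[
\varepsilon^{-1}J_{\mathrm I}+J_{\mathrm{II}}\ge\sum_{i<k}\sum_{j\in\sigma_i}z_i\tr M^jz_i+x_k\tr\Big(\sum_jQ^j\Big)x_k .
\]
Since $\bar x_0\notin Z_\sigma$, the right side has a positive minimum over paths from $\bar x_0$, independent of $\varepsilon$. For a bound-free policy, the expectation of the left side would be $O(\varepsilon)$. This is a contradiction. \hfill$\blacksquare$

\section{Proof of Proposition~\ref{prop:periodic}}\label{app:periodic}
Suppose $r(\sigma\sigma)=r(\sigma)>0$. By \eqref{eq:nest}, $\sigma^{-1}D_\sigma=D_\sigma$ and $\sigma^{-1}Z_\sigma=Z_\sigma$. Every repetition of $\sigma$ then has the same two subspaces, and so the same positive rank. Its prefixes also have positive rank, so $L=\infty$.

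Conversely, let $L=\infty$. By Lemma~\ref{lem:rank}, the largest rank of a pattern of length $k$ is nonincreasing in $k$. It therefore equals some $r_0\ge1$ for all $k\ge\ell$, for some $\ell$.

Take a pattern of rank $r_0$ made of $2^{p\ell}+1$ blocks of length $\ell$. Two blocks coincide, so it contains a segment $\alpha\beta\alpha$ with $\alpha$ of length $\ell$ and $\beta$ possibly absent. By Lemma~\ref{lem:rank}, $r_0\le r(\alpha\beta\alpha)\le r(\alpha)\le r_0$. Put $\sigma=\alpha\beta$. By \eqref{eq:nest}, the patterns $\alpha$, $\sigma$ and $\sigma\alpha$ have the same $D$ and the same $Z$. Hence
\[
D_{\sigma\sigma}=\sigma^{-1}D_\sigma=\sigma^{-1}D_\alpha=D_{\sigma\alpha}=D_\sigma,
\]
and likewise $Z_{\sigma\sigma}=Z_\sigma$. Thus $r(\sigma\sigma)=r(\sigma)=r_0$.

To compute $L$, examine the patterns of length $k=1,2,\dots$ by Gaussian elimination. Stop when all have rank zero, or when one satisfies $r(\sigma\sigma)=r(\sigma)>0$. Exactly one of these events occurs. \hfill$\blacksquare$

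\section{Proof of Theorem~\ref{thm:fixed}}\label{app:fixed}
Write $F=A+BK$. For part a), let $h\le W$ be the least integer with $F^h=0$. All costs lie in $\cC_\kappa$, and $C$ denotes constants that depend only on $(A,B,K,\kappa)$.

Every state can be steered to $0$ in $h$ steps, so $h\ge\nu$ by Lemma~\ref{lem:rank}. Since $L=\nu$ for $\cC_\kappa$ (Section~\ref{sec:separate}), the number $g:=\sqrt{\Gamma_h}$ is finite. For a path $e$ on $[0,N)$ with $N\ge h$, let $e^\circ$ agree with $e$ before time $N-h$ and then follow the cheapest path ending at $0$. With $I_N:=[N-h,N)$, definition \eqref{eq:chi} gives
\begin{equation}\label{eq:cut}
\|e^\circ\|_{I_N}\le g\|e\|_{I_N},\qquad \|e-e^\circ\|_{[0,N)}\le(1+g)\|e\|_{I_N}.
\end{equation}

Call a path \emph{minimal} if it is the cheapest one between its end states. Equivalently, it is orthogonal to all paths from $0$ to $0$. Restrictions and differences of minimal paths are minimal.

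\begin{lemma}\label{lem:minimal}
Let $e$ be a minimal path on $[0,N)$ with states $\xi_0=0,\xi_1,\dots,\xi_N$.
\begin{itemize}
\item[i)] If $N\ge h$, then $\|e\|^2_{[0,N-h)}\le\beta\|e\|^2_{[0,N)}$, where $\beta:=g/(1+g)<1$.
\item[ii)] $|\xi_{N-1}|\le C|\xi_N|$.
\end{itemize}
\end{lemma}
\begin{proof}
The path $e^\circ$ goes from $0$ to $0$, so it is orthogonal to $e$. Hence
\[
\|e\|^2_{[0,N-h)}=-\langle e,e^\circ\rangle_{I_N}\le g\|e\|^2_{I_N},
\]
which rearranges to i).

For ii), we first show that a minimal path of length at most $n$ from $x$ to $y$ has Euclidean norm at most $C(|x|+|y|)$. The argument is a block version of that of \citet{stewart}. If the claim failed, there would be paths $z^{(l)}$ of a fixed length and unit Euclidean norm, minimal for costs $M^{(l)}_i\in\cC_\kappa$, whose end states tend to $0$. A subsequence converges to a nonzero path $\bar z$ from $0$ to $0$. Minimality gives $\sum_i\bar z_i\tr M_i^{(l)}z_i^{(l)}=0$. However,
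\[
\bar z_i\tr M_i^{(l)}z_i^{(l)}\ge\lambda_{min}(M_i^{(l)})\,|\bar z_i|\,\big(|\bar z_i|-\kappa|z_i^{(l)}-\bar z_i|\big).
\]
For large $l$, every term with $\bar z_i\ne0$ is positive and the others vanish. This contradiction proves the claim, and with it ii) for $N\le n$.

For $N>n$, let $i\in[N-n,N)$ maximize $\lambda_{max}(M_i)$. Compare $e$ with a path that rests at $0$ until time $N-n$ and then moves to $\xi_N$. This gives
\[
\lambda_{min}(M_i)|\xi_i|^2\le\|e\|^2_{[0,N)}\le C\lambda_{max}(M_i)|\xi_N|^2 .
\]
So $|\xi_i|\le C|\xi_N|$. Applying the claim on $[i,N)$ finishes the proof.
\end{proof}

\begin{lemma}\label{lem:pred}
If $N:=t+W+1\le T-1$, then $z^t-z^*$ is a minimal path on $[0,N)$ starting at $0$, and
\[
\|z^t-z^*\|_{[0,N)}\le4(1+g)\|z^*\|_{I_N}.
\]
\end{lemma}
\begin{proof}
Unlabeled norms and inner products are taken on $[0,N)$. Among paths from $\bar x_0$, each of $z^t$ and $z^*$ minimizes $\|z\|^2+x_N\tr Px_N$ for its own $P\succeq0$. Both are therefore minimal. Both also have norm at most $\|(z^*)^\circ\|$, since $(z^*)^\circ$ ends at $0$.

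Let $\hat z$ be the minimizer for $P=0$. It is orthogonal to all paths starting at $0$. By Pythagoras, both $z^t$ and $z^*$ lie within distance $\|(z^*)^\circ-\hat z\|$ of $\hat z$. With $d=z^*-\hat z$, inequality \eqref{eq:cut} then gives
\[
\|z^t-z^*\|\le2\|(z^*)^\circ-\hat z\|\le2(1+g)\|z^*\|_{I_N}+2\|d\| .
\]
Finally, $\hat z$ is orthogonal to $d$, and $z^*$ is orthogonal to $d^\circ$. Hence
\[
\|d\|^2=\langle z^*,d\rangle=\langle z^*,d-d^\circ\rangle_{I_N}\le(1+g)\|z^*\|_{I_N}\|d\| .\qedhere
\]
\end{proof}

\paragraph{Proof of part a).}
Let $a_t=\|z^t-z^*\|_{[0,t+h]}$ for $t\le T-W-2$. For later $t$ we have $z^t=z^*$, and we set $a_t=0$. Combine Lemma~\ref{lem:pred} with $\lfloor W/h\rfloor-1$ applications of Lemma~\ref{lem:minimal}i). Each stage belongs to at most $h$ of the intervals $I_{t+W+1}$, so
\begin{equation}\label{eq:sum}
\sum_ta_t^2\le16(1+g)^2h\,\beta^{\lfloor W/h\rfloor-1}J_T^* .
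\end{equation}

Let $\delta_i=x_i^{i-1}-x_i^i$ be the revision of the predicted state at time $i$. By \eqref{eq:fixed},
\begin{equation}\label{eq:err}
x_t-x_t^t=\sum_{i=1}^tF^{t-i}\delta_i,\qquad u_t-u_t^t=K(x_t-x_t^t),
\end{equation}
where the second identity is needed only for $t\le T-2$. Only terms with $t-i<h$ contribute to the sum.

If $i+W\ge T$, then $\delta_i=0$. Otherwise $z^{i-1}-z^i$ is a minimal path on $[0,i+W)$ starting at $0$. Call its states $\xi_t$, so that $\xi_i=\delta_i$. For $i\le t<i+h$, repeated use of Lemma~\ref{lem:minimal}ii) gives $|\delta_i|\le C|\xi_t|$. Consequently,
\[
\lambda_{max}(M_t)|\delta_i|^2\le C\lambda_{min}(M_t)|\xi_t|^2\le C\|z^{i-1}-z^i\|^2_{[0,i+h)}\le C(a_{i-1}+a_i)^2 .
\]
Together with \eqref{eq:err}, this yields $\sum_t\|z-z^t\|^2_{\{t\}}\le C\sum_ta_t^2$. Since $\|z^t-z^*\|_{\{t\}}\le a_t$, we obtain
\[
\Regret_T=\|z-z^*\|^2_{[0,T)}\le C\sum_ta_t^2 .
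\]
By \eqref{eq:sum}, part a) holds with $\lambda=\beta^{1/h}$. \hfill$\blacksquare$

\paragraph{Proof of part b).}
Put $N=T-1=n+W$. Let $z^{[\Lambda]}$ be the optimal trajectory for the terminal cost $\Lambda I$. As $\Lambda\to\infty$, it converges to the cheapest path $z^{[\infty]}$ from $\bar x_0$ to $0$ on $[0,N)$, whose cost bounds $J_T^*$ for all $\Lambda$.

The prediction is $z^{[1]}$ for $t<n$ and $z^{[\Lambda]}$ for $t\ge n$. The policy therefore reaches $x_n=x_n^{[1]}$, and
\[
x_N=x_N^{[\Lambda]}+F^W\big(x_n^{[1]}-x_n^{[\Lambda]}\big)\longrightarrow F^W\Delta\bar x_0,
\]
where $\Delta$ is the linear map $\bar x_0\mapsto x_n^{[1]}-x_n^{[\infty]}$. It suffices to prove that $\Delta$ is invertible. We can then choose $\bar x_0$ with $F^W\Delta\bar x_0\ne0$, and $J_T\ge\Lambda|x_N|^2$ grows linearly in $\Lambda$ while $J_T^*$ stays bounded.

Both $z^{[1]}$ and $z^{[\infty]}$ have multipliers $\psi_0,\dots,\psi_N$ satisfying
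\[
u_i=-B\tr\psi_{i+1},\qquad \psi_i=x_i+A\tr\psi_{i+1}\qquad(0\le i<N),
\]
and $\psi_N^{[1]}=x_N^{[1]}$. Since $A$ is invertible, these equations and the dynamics define an invertible linear map $(x_i,\psi_i)\mapsto(x_{i+1},\psi_{i+1})$.

Suppose $\Delta\bar x_0=0$. On $[0,n)$ the two paths are minimal with the same end states, so they coincide there. The difference $\psi=\psi_n^{[1]}-\psi_n^{[\infty]}$ then satisfies $B\tr(A\tr)^j\psi=0$ for $0\le j<n$. By controllability, $\psi=0$. The two solutions thus agree at time $n$, and hence at all times. It follows that $\psi_N^{[1]}=x_N^{[1]}=x_N^{[\infty]}=0$. Running the invertible map backward gives $\bar x_0=0$, so $\Delta$ is invertible. \hfill$\blacksquare$

\end{document}
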